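# A Global Π-Criterion and the Long Delay Limit in Optimal Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear control systems with $C^2$ data, finitely many constant state delays, and an interior steady state satisfying the first order conditions. The steady state is called stably optimal if, on given compact ranges of state and control, it beats all periodic processes by a quadratic margin, even when violations of the system equation are admitted at a quadratic penalty. We prove that this global property is equivalent to a finite dimensional inequality with polynomial unknowns. This holds for given delays, where a frequency condition is added, and also uniformly for all delays. For one delay, the uniform property is equivalent to the existence of a polynomial Krasovskii functional of the state and a linear filter, with coefficients independent of the delay. For two delays this last equivalence fails. Finally we treat two classes of globally Lipschitz systems: those which feedback makes contractive (with bounded second derivatives of the data), and controllable linear systems with a bounded delayed nonlinearity. For both, the optimal periodic cost converges to its infimum over all delays as the delays become long and nonresonant.

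## 1. INTRODUCTION

We study the system

$$\dot x(t)=f(x(t),y(t),u(t)),\qquad y(t)=(x(t-r_1),\dots,x(t-r_q)),\tag{1.1}$$

and the average cost

$$\frac1\tau\int_0^\tau g(x(t),y(t),u(t))\,dt\tag{1.2}$$

of its $\tau$-periodic solutions, the period being free. A steady state is *proper* if some periodic solution has a smaller average cost. Recognizing properness is the basic problem of optimal periodic control.

The classical tool is the Π-Criterion [2, 1], which Colonius [4, 5] established for functional differential systems. Its attraction, stressed in [4, Remark 6.1], is that no infinite dimensional problem has to be solved. But it sees only small oscillations. A steady state may pass the test and still be beaten by a large one.

Global optimality is usually proved with storage functions [16]. Without delays, converse results are available through controllability [11] or linear programming duality [6]. For nonlinear delay systems, finite dimensional *sufficient* conditions for stability and performance come from polynomial functionals [12] and from integral quadratic constraints [10, 14]. The classical converse theorems [8] give abstract functionals on the history space, for a fixed delay. An exact finite dimensional test for stability independent of the delay is due to Bliman [3] in the *linear* case. We know of no such test for nonlinear systems.

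Our purpose is to give global conditions which are finite dimensional, sufficient, and also necessary. They characterize a strict form of optimality, called stable optimality (Definition 2.1). We assume $C^2$ data, compact ranges, and an interior steady state satisfying the first order conditions. No controllability, stability or convexity of $f$ and $g$ is required.

For one delay the main result reads as follows. Treat $y$ as an independent input, and pass $x$ and $y$ through two copies of a cascade of first order lags, with states $\xi$ and $\eta$. The steady state is stably optimal, uniformly for all long delays, if and only if for some length of the cascade there are polynomials $S,W$ and $\varepsilon>0$ with

$$h(x,y,u)+W(x,\xi)-W(y,\eta)-\dot S\ \geqslant\ \varepsilon\,|(x,y,u,\xi,\eta)|^2 .\tag{1.3}$$

Here $h$ is the cost with its first order terms removed. The delay does not occur in (1.3), so stable optimality for long delays implies it for all delays.

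Two difficulties have to be overcome.

(a) The hypothesis concerns only signals $x,y$ which are translates of each other, whereas (1.3) concerns arbitrary pairs. We place arbitrary pieces of signals in consecutive delay intervals and obtain an inequality for cycles of pieces. A potential is then constructed as for cyclically monotone relations [15]. Viewing a long delay as a second dimension is familiar in physics [7].

(b) Both sides of (1.3) vanish at the steady state, so uniform approximation of an abstract storage function does not suffice. Peet [13] solved this problem for Lyapunov functions of ordinary differential equations. Our functions are not twice differentiable at the steady state, and their quadratic parts must first be constructed.

Section 3 deals with (b). Section 4 gives the criterion for prescribed delays. Section 5 contains the delay independent criterion for any $q$, with (1.3) as the case $q=1$. It also shows that the analogue of (1.3) is not necessary for $q=2$. Under the contraction hypothesis (A2) below, both criteria yield characterizations of properness itself. Section 6 proves, under (A2) or the controllability hypothesis (A3), that the optimal cost tends to its infimum over all delays as the delays become long and nonresonant. We obtain no bounds on the degrees of the polynomials.

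### Notation

For a periodic function $a$, the mean over a period is $\langle a\rangle$. We put $\|a\|^2:=\langle|a|^2\rangle$ and $\|a\|_1^2:=\|a\|^2+\|\dot a\|^2$. For $r\in(0,\infty)^q$ let $T_rx:=(x(\cdot-r_1),\dots,x(\cdot-r_q))$. Constants $C$ do not depend on the periodic functions considered or on their periods.

We write $D\succ0$ on a set if $D(\zeta)\geqslant\varepsilon|\zeta|^2$ there for some $\varepsilon>0$. A function $w$ is *of quadratic type* if $w(0)=0$ and

$$|w(a)-w(a')|\leqslant C(|a|+|a'|)\,|a-a'|.$$

Polynomials named $S$ or $W$ have no constant or linear terms.

## 2. PRELIMINARIES

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$, and let $f,g$ be of class $C^2$. A *periodic pair* $(x,u)$ consists of functions with a common period, where $x$ is absolutely continuous with $\|\dot x\|<\infty$ and $u$ is bounded and measurable. Its *defect* is

$$d:=\dot x-f(x,T_rx,u).$$

It is a *periodic solution* if $d=0$. Our problem is

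(P) Minimize $\langle g(x,T_rx,u)\rangle$ over all periodic solutions.

Its infimal value is denoted by $V(r)$. We place the steady state at the origin and assume, until the end of Section 5:

(A1) $f(0)=0$ and $g(0)=0$. A vector $\lambda\in\mathbb R^n$ is given such that $H:=g-\lambda^{\mathrm T}f$ satisfies $H_u(0)=0$ and $H_x(0)+\sum_jH_{y_j}(0)=0$.

These are the first order conditions of the static problem. Define

$$h(x,y,u):=H(x,y,u)-\sum_jH_{y_j}(0)(y_j-x_{}).$$

Then $h$ and its first derivatives vanish at $0$. For every periodic pair, with $y=T_rx$, we have $\langle h\rangle=\langle g+\lambda^{\mathrm T}d\rangle$.

Let $X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^m$ be compact neighborhoods of $0$, with $X$ convex. They may be arbitrarily large.

**DEFINITION 2.1.** The origin is *stably optimal* on a set $\mathscr R\subset(0,\infty)^q$ if there are $\varepsilon,M>0$ such that

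$$\langle g(x,T_rx,u)+\lambda^{\mathrm T}d+M|d|^2\rangle\geqslant\varepsilon(\|x\|^2+\|u\|^2)\tag{2.1}$$

for all $r\in\mathscr R$ and all periodic pairs with values in $X\times\Omega$.

The left-hand side is the augmented Lagrangian of (P). It will be convenient to relax the constraint $y=T_rx$ as well. A *periodic triple* $(x,y,u)$ is a periodic pair with values in $X\times\Omega$, together with a measurable $X^q$-valued function $y$ of the same period.

**LEMMA 2.1.** *If the origin is stably optimal on $\mathscr R$, there are $\varepsilon,M>0$ such that*

$$\Lambda:=h(x,y,u)+M|\dot x-f(x,y,u)|^2-\varepsilon(|x|^2+|\dot x|^2+|y|^2+|u|^2)$$

*satisfies, for all $r\in\mathscr R$ and all periodic triples,*

$$\langle\Lambda\rangle+M\|y-T_rx\|^2\geqslant0.\tag{2.2}$$

*Proof.* Put $e:=y-T_rx$ and $d':=\dot x-f(x,y,u)$. With $C$ independent of $r$,

$$\|d\|\leqslant\|d'\|+C\|e\|,\qquad \|y\|+\|\dot x\|\leqslant C(\|x\|+\|u\|+\|e\|+\|d'\|),$$

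$$|\langle h(x,y,u)-h(x,T_rx,u)\rangle|\leqslant C(\|x\|+\|u\|+\|e\|)\|e\|.$$

Now (2.2) follows from (2.1) by Young's inequality, after decreasing $\varepsilon$ and increasing $M$. ∎

Under the following assumption, (2.1) has to be checked only for solutions.

(A2) The first and second derivatives of $f$ and the second derivatives of $g$ are bounded. There are a globally Lipschitz feedback $\kappa$, a positive definite matrix $P$, and numbers $c_1>qc_2\geqslant0$ such that $\hat f(x,y,v):=f(x,y,v+\kappa(x,y))$ satisfies everywhere

$$(x-x')^{\mathrm T}P\,[\hat f(x,y,v)-\hat f(x',y',v)]\leqslant-c_1|x-x'|^2+c_2|y-y'|^2 .$$

Given the bounds on the derivatives, this covers contractive plants ($\kappa=0$). It also covers all systems $f=Ax+B(u+F(x,y))$ with $(A,B)$ stabilizable and $F$ globally Lipschitz, since the feedback can cancel $F$.

**LEMMA 2.2.** *Assume* (A2). *For every periodic pair $(x,u)$ there is a periodic solution $(\tilde x,\tilde u)$ of the same period with $\|\tilde x-x\|+\|\tilde u-u\|\leqslant C\|d\|$, where $C$ is independent of $r$.*

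*Proof.* Put $v:=u-\kappa(x,T_rx)$. Consider $\mathscr Na:=\hat f(a,T_ra,v)$ on the square integrable functions of the given period, with scalar product $\langle a^{\mathrm T}Pa'\rangle$. This map is Lipschitz, and

$$\langle(a-a')^{\mathrm T}P(\mathscr Na-\mathscr Na')\rangle\leqslant-(c_1-qc_2)\|a-a'\|^2 .$$

Hence $\mathrm{Id}+\gamma\mathscr N$ is a contraction for small $\gamma>0$. Since $(\mathrm{Id}+\gamma\,d/dt)^{-1}$ has norm one, the composition has a fixed point $\tilde x$, and $\dot{\tilde x}=\mathscr N\tilde x$. Put $\tilde u:=v+\kappa(\tilde x,T_r\tilde x)$. For $e:=x-\tilde x$ we get

$$0=\langle e^{\mathrm T}P\dot e\rangle\leqslant-(c_1-qc_2)\|e\|^2+C\|e\|\,\|d\|.$$

This bounds $\|e\|$, and hence $\|\tilde u-u\|$. ∎

**PROPOSITION 2.1.** *Assume* (A2). *Suppose that, for some $\varepsilon>0$, $\langle g\rangle\geqslant\varepsilon(\|x\|^2+\|u\|^2)$ for all $r\in\mathscr R$ and all periodic solutions. Then the origin is stably optimal on $\mathscr R$ for every choice of $X,\Omega$.*

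*Proof.* Passing from $(x,u)$ to $(\tilde x,\tilde u)$ changes $\langle h\rangle$ and $\|x\|^2+\|u\|^2$ by at most $C(\|x\|+\|u\|+\|d\|)\|d\|$. Apply Young's inequality. ∎

## 3. POLYNOMIAL STORAGE FUNCTIONS

This section concerns an ordinary differential system $\dot z=\Phi(z,v)$. Let $Z,U$ be compact neighborhoods of $0$ in Euclidean spaces, with $Z$ convex. Let $\Phi$ and the scalar function $k(z,v)$ be of class $C^2$, with $\Phi(0)=0$, $k(0)=0$ and $\nabla k(0)=0$. Let $P_1,P_2$ be linear maps from the $z$-space to a Euclidean space $E$. We write $\dot S:=\nabla S\cdot\Phi$ and

$$D[S,W](z,v):=k(z,v)+W(P_1z)-W(P_2z)-\dot S(z,v).$$

The choice $P_1=P_2=0$ removes the terms with $W$.

**THEOREM 3.1.** *Suppose that there are $\varepsilon,M>0$ and a function $w$ of quadratic type on $E$ such that*

$$\langle k(z,v)+w(P_1z)-w(P_2z)+M|\dot z-\Phi(z,v)|^2\rangle\geqslant\varepsilon(\|z\|^2+\|v\|^2)\tag{3.1}$$

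*for all periodic pairs $(z,v)$ with values in $Z\times U$. Then there are polynomials $S,W$ with*

$$D[S,W]\succ0\quad\text{on }Z\times U.\tag{3.2}$$

*Conversely,* (3.2) *implies* (3.1) *with $w=W$ and suitable $\varepsilon,M$.*

*Proof.* For the converse, average (3.2), using $\langle\nabla S(z)\cdot\dot z\rangle=0$ and $|\nabla S(z)|\leqslant C|z|$. For the direct assertion write $\zeta=(z,v)$.

*Step 1: A Lipschitz storage function.* Put $\ell(\zeta):=k+w(P_1z)-w(P_2z)-\varepsilon|\zeta|^2$. Let $S_1(a)$ be the infimum of

$$\int_0^T\big(\ell(z,v)+M|\dot z-\Phi(z,v)|^2\big)\,dt$$

over all $T>0$, all paths in $Z$ from $0$ to $a$ with square integrable derivative, and all measurable $U$-valued $v$.

The segment from $a$ to $a'$, traversed with speed $|a|+|a'|$ and with $v=0$, costs at most $C(|a|+|a'|)|a-a'|$. Closed paths have nonnegative cost by (3.1). Hence $S_1$ is finite and of quadratic type on $Z$. If $S_1$ is differentiable at $z\in\operatorname{int}Z$, appending a short segment with velocity $\Phi(z,v)$ gives

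$$\nabla S_1(z)\cdot\Phi(z,v)\leqslant\ell(z,v)\qquad\text{for all }v\in U.\tag{3.3}$$

By Rademacher's theorem this holds for almost all $z$.

*Step 2: Smoothing away from the origin.* Let $\varphi$ be a smooth probability density, compactly supported in the open set of matrices $A$ with $|A-I|<\delta$ and $AZ\subset\operatorname{int}Z$. Put

$$S_2(z):=\int S_1(Az)\,\varphi(A)\,dA .$$

This function is defined near $Z$ and is smooth for $z\ne0$. Indeed, near $z_0\neq0$ write $z=G(z)z_0$ with $G$ smooth and invertible, and substitute $A'=AG(z)$.

For $z\neq0$, (3.3) holds at $Az$ for almost all $A$. Moreover

$$|\nabla S_1(Az)|\leqslant C|z|,\qquad|A\Phi(z,v)-\Phi(Az,v)|\leqslant C\delta|\zeta|,\qquad|\ell(Az,v)-\ell(z,v)|\leqslant C\delta|\zeta|^2 .$$

Thus $S_2$ is $C^1$, $|\nabla S_2|\leqslant C|z|$, and $\dot S_2\leqslant\ell+C\delta|\zeta|^2$. The same averaging on $E$ gives a function $w_2$, smooth away from $0$, with $|w_2(a)-w(a)|\leqslant C\delta|a|^2$. For small $\delta$,

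$$D[S_2,w_2]\succ0\quad\text{on }Z\times U.\tag{3.4}$$

*Step 3: The quadratic parts.* Let $\Phi_0$ be the linear part of $\Phi$ and $k_0$ the quadratic part of $k$. Define $D_0$ like $D$, using $\Phi_0$ and $k_0$. We claim that $D_0[S_0,W_0]$ is positive definite for some quadratic forms $S_0,W_0$.

Otherwise the affine space of these forms can be separated from the open cone of positive definite forms. The separating functional is the expectation with respect to a centered Gaussian vector $\zeta=(z,v)$ with nonzero covariance. Separation means that:

- $\mathbb E\,k_0\leqslant0$;
- $P_1z$ and $P_2z$ have equal covariances, hence equal distributions;
- the matrix $\mathbb E[\Phi_0z^{\mathrm T}]$ is skew symmetric.

Gaussian integration by parts gives

$$\mathbb E[\nabla\psi(z)\cdot\Phi_0]=\sum_{i,j}\mathbb E[\Phi_{0,i}\,z_j]\;\mathbb E[\partial_i\partial_j\psi(z)]=0$$

for smooth $\psi$ of compact support. By approximation the left-hand side vanishes also for $C^1$ functions of compact support.

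Let $\psi$ be $S_2$ multiplied by a cutoff function which equals $1$ near $0$ and is supported in $\operatorname{int}Z$. Put $\Theta:=D_0[\psi,w_2]$. The preceding facts apply to $t\zeta$, so

$$t^{-2}\,\mathbb E\,\Theta(t\zeta)=\mathbb E\,k_0\leqslant0\qquad(t>0).$$

But $|\Theta(\zeta)|\leqslant C|\zeta|^2$ everywhere, and $\Theta\succ0$ near $0$ by (3.4) and Taylor's formula. Letting $t\to0$, Fatou's lemma gives a contradiction.

*Step 4: Gluing.* By Taylor's formula, $D[S_0,W_0]\succ0$ for small $|\zeta|$. Also

$$|D[S_0,W_0]-D[S_2,w_2]|\leqslant C|z|\,|\zeta| ,$$

so $D[S_0,W_0]\succ0$ where $|z|/|\zeta|$ is small. Hence there is $\sigma>0$ such that $D[S_0,W_0]\succ0$ for $|z|\leqslant\sigma$ and $v\in U$.

Given a new $\delta>0$, choose a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ near $0$, $\chi=0$ on $[\sigma,\infty)$, and $|s\chi'(s)|\leqslant\delta$. A slowly varying function of $\log s$ will do. Put

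$$S_3(z):=S_2(z)+\chi(|z|)(S_0-S_2)(z),\qquad w_3(a):=w_2(a)+\chi(|a|)(W_0-w_2)(a).$$

Then $D[S_3,w_3]$ equals

$$\chi(|z|)D[S_0,W_0]+(1-\chi(|z|))D[S_2,w_2]$$

up to two kinds of errors. The derivative of $\chi$ contributes at most $C\delta|z||\zeta|$. The other errors are bounded by

$$C\,\big|\chi(|P_iz|)-\chi(|z|)\big|\,|P_iz|^2\leqslant C\delta\,\Big|\log\frac{|P_iz|}{|z|}\Big|\,|P_iz|^2\leqslant C\delta|z|^2 .$$

Therefore $D[S_3,w_3]\succ0$ for small $\delta$.

*Step 5: Polynomials.* The functions $S_3,w_3$ are smooth, also at $0$. As in [13], approximate them in the $C^2$ norm by polynomials, on $Z$ and on a ball containing $P_1Z\cup P_2Z$, respectively. Delete the constant and linear terms. The resulting change in $D$ is at most an arbitrarily small multiple of $|\zeta|^2$. ∎

## 4. THE GLOBAL Π-CRITERION FOR GIVEN DELAYS

The history of $x$ will be summarized by the cascade

$$\dot\xi_k=\xi_{k-1}-\xi_k\quad(k=1,\dots,N),\qquad\xi_0:=x,\tag{4.1}$$

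with state $\xi=(\xi_1,\dots,\xi_N)$. Its transfer functions are $\beta^k$, where $\beta=\beta(\omega):=1/(1+i\omega)$. A periodic input has a unique periodic response. Since $X$ is convex, this response lies in $X^N$ if the input lies in $X$.

For a real polynomial $p(\beta)=\sum_{k=1}^Np_k\beta^k$ we write $p[x]:=\sum_kp_k\xi_k$. When $a$ is a periodic function, $p[a]$ is formed with the periodic response to $a$.

**LEMMA 4.1.** *Let $0<\delta<1$ and $L>0$. There are real polynomials $p$ and $p^s$, $0\leqslant s\leqslant L$, without constant terms, such that $s\mapsto p^s$ is a step function and, for all real $\omega$,*

$$|p(\beta)|\leqslant2,\qquad|1-p(\beta)|\leqslant\delta(1+|\omega|),\qquad|p^s(\beta)-e^{-i\omega s}p(\beta)|\leqslant\delta .\tag{4.2}$$

*Consequently, for periodic functions $a$ and $x$ with $\|a\|,\|x\|_1<\infty$,*

$$\|a(\cdot-s)-p^s[a]\|\leqslant\|a-p[a]\|+\delta\|a\|,\qquad\|x-p[x]\|\leqslant2\delta\|x\|_1 .\tag{4.3}$$

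*Proof.* The map $\nu\mapsto1/(1+\nu)$ sends the right half-plane onto a disc, and $\infty$ to $0$. Consider functions analytic in the half-plane, continuous on its closure, real on the real axis, and tending to $0$ at infinity. Since polynomials are dense in the disc algebra, these are uniform limits of real polynomials in $1/(1+\nu)$ without constant term.

Let $p$ approximate $1/(1+\delta\nu)$ within $\delta$. The functions $e^{-s\nu}p(1/(1+\nu))$ belong to the same class and depend continuously on $s$ in the uniform norm. This gives $p^s$. Parseval's identity gives (4.3). ∎

*Remark 4.1.* We shall apply Theorem 3.1 to $\dot x=f(x,y,u)$ with input $(y,u)$, augmented by cascades. It is enough to verify (3.1) when the cascade states are the periodic responses, and with right-hand side $\varepsilon(\|x\|^2+\|y\|^2+\|u\|^2)$. Indeed, the responses are bounded in $\|\cdot\|$ by a multiple of their inputs. Arbitrary periodic cascade states differ from the responses by at most a multiple of their defect. Since $k$ and $w$ are of quadratic type, Young's inequality gives (3.1) with other constants.

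Let $Q(x,\xi,y)$ be a real quadratic form, extended to complex arguments as a Hermitian form. Define the Hermitian matrix $\Pi_Q(\omega)$ by

$$a^*\Pi_Q(\omega)a:=Q\big(a;\ \beta a,\dots,\beta^Na;\ e^{-i\omega r_1}a,\dots,e^{-i\omega r_q}a\big),\qquad a\in\mathbb C^n .$$

**THEOREM 4.1 (Global Π-Criterion).** *Assume* (A1) *and fix $r$. The origin is stably optimal on $\{r\}$ if and only if there are $N$, a quadratic form $Q$ and a polynomial $S(x,\xi)$ such that*

$$\Pi_Q(\omega)\geqslant0\ \text{ for all }\omega\in\mathbb R,\qquad h-Q-\dot S\succ0\ \text{ on }X^{1+N+q}\times\Omega .\tag{4.4}$$

*Here $\dot S$ is the derivative along $\dot x=f(x,y,u)$ and* (4.1).

*Proof.* Suppose (4.4) holds. For a periodic pair let $y=T_rx$ and let $\xi$ be the periodic response. Then $\langle Q\rangle\geqslant0$ by Parseval's identity, and the converse part of Theorem 3.1 gives (2.1).

Now suppose (2.2) holds. Apply Lemma 4.1 with $L=\max r_j$ and put

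$$Q:=2M\sum_{j=1}^q\big(2|x-p[x]|^2+2\delta^2|x|^2-|y_j-p^{r_j}[x]|^2\big).$$

By (4.2), $|e^{-i\omega r_j}-p^{r_j}(\beta)|\leqslant|1-p(\beta)|+\delta$, so $\Pi_Q\geqslant0$. By (4.3), every periodic triple satisfies

$$M\|y-T_rx\|^2\leqslant-\langle Q\rangle+C\delta^2\|x\|_1^2 ,$$

with $C$ independent of $\delta$. For small $\delta$, (2.2) therefore gives

$$\langle h-Q+M|\dot x-f|^2\rangle\geqslant\tfrac\varepsilon2(\|x\|^2+\|y\|^2+\|u\|^2).$$

Apply Remark 4.1 and Theorem 3.1 with $k=h-Q$ and $P_1=P_2=0$. ∎

*Remark 4.2.* Average the second order terms of (4.4) along a harmonic solution of the linearized delay equation. One finds that the second variation is positive, which is the local information examined by the Π-Criterion of [4]. The higher order terms of $S$ exclude large oscillations. The sufficiency of conditions of the type (4.4) is well known [10, 14]. The point of Theorem 4.1 is their necessity.

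## 5. OPTIMALITY CONDITIONS INDEPENDENT OF THE DELAYS

Put

$$\rho(r):=\min\{|\alpha|+|\alpha\cdot r| : \alpha\in\mathbb Z^q,\ \alpha\ne0\}.$$

For $q=1$ we have $\rho(r)=1+r$. In general, $\rho(r)\to\infty$ means that $|\alpha\cdot r|\to\infty$ for each fixed $\alpha\neq0$. This is what we mean by long and nonresonant delays.

Let $I:=\{1,\dots,N\}^q$, and let $e_j$ be the unit vectors. The *array* of size $N$ is the ordinary differential system

$$\dot x^\alpha=f(x^\alpha,y^\alpha,u^\alpha)\quad(\alpha\in I),\qquad y^\alpha_j:=x^{\alpha-e_j}\ \text{ if }\alpha_j>1.\tag{5.1}$$

Its inputs are the $u^\alpha$ and those $y_j^\alpha$ with $\alpha_j=1$. Define

$$b:=\sum_{j=1}^q\Big(\sum_{\alpha_j=1}|y^\alpha_j|^2+\sum_{\alpha_j=N}|x^\alpha|^2\Big)-\frac{2q}N\sum_{\alpha\in I}|x^\alpha|^2 .$$

In the next theorem all controls range over $\Omega$ and all other vector variables over $X$.

**THEOREM 5.1.** *Assume* (A1). *The following are equivalent.*

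(i) *The origin is stably optimal on some set $\mathscr R$ on which $\rho$ is unbounded.*

(ii) *The origin is stably optimal on $(0,\infty)^q$.*

(iii) *There are $N$, $\mu\geqslant0$ and a polynomial $S$ in the state of* (5.1) *such that*

$$\sum_{\alpha\in I}h(x^\alpha,y^\alpha,u^\alpha)+\mu b-\dot S\succ0 .\tag{5.2}$$

*If $q=1$, they are also equivalent to:*

(iv) *There are $N$ and polynomials $S(x,\xi,\eta)$ and $W$ such that*

$$h(x,y,u)+W(x,\xi)-W(y,\eta)-\dot S\succ0 ,\tag{5.3}$$

*where $\xi,\eta$ are the states of two cascades* (4.1) *with inputs $x$ and $y$.*

*Proof of the equivalence of* (i)–(iii). Clearly (ii) implies (i).

Suppose (iii) holds. Given any $r$ and a periodic pair, let $(x^\alpha,y^\alpha,u^\alpha)(t):=(x,T_rx,u)(t+\alpha\cdot r)$. The couplings in (5.1) hold, each equation has a translate of $d$ as its defect, and $\langle b\rangle=0$. The converse part of Theorem 3.1 gives (2.1) with constants independent of $r$. Thus (ii) holds.

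Suppose (i) holds. Take $\varepsilon,M$ from Lemma 2.1 and fix $N\geqslant4qM/\varepsilon$. Consider arbitrary periodic states and inputs of the array, not necessarily satisfying the differential equations. Let $L$ be a multiple of their period. Choose $r\in\mathscr R$ with $\rho(r)$ so large that the intervals

$$\alpha\cdot r+[-1,L+1],\qquad\alpha\in\{0,\dots,N+1\}^q,$$

are disjoint. For $\alpha\in I$ and $0\leqslant s\leqslant L$ put

$$(x,y,u)(\alpha\cdot r+s):=(x^\alpha,y^\alpha,u^\alpha)(s).$$

On the two adjacent unit intervals let $x$ pass linearly to $0$. Let all remaining values be $0$, and repeat with a sufficiently long period.

Apart from a set of length bounded independently of $L$, the difference $y_j-x(\cdot-r_j)$ can be nonzero in only two cases. It equals $y_j^\alpha$ on the intervals with index $\alpha\in I$, $\alpha_j=1$. It equals $-x^\alpha$ on those with index $\alpha+e_j$, where $\alpha\in I$, $\alpha_j=N$. Multiply (2.2) by the long period, divide by $L$, and let $L\to\infty$. We obtain

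$$\Big\langle\sum_\alpha h(x^\alpha,y^\alpha,u^\alpha)+Mb+M\sum_\alpha|\dot x^\alpha-f(x^\alpha,y^\alpha,u^\alpha)|^2\Big\rangle\geqslant\frac\varepsilon2\sum_\alpha\big(\|x^\alpha\|^2+\|y^\alpha\|^2+\|u^\alpha\|^2\big).$$

Theorem 3.1 with $P_1=P_2=0$ yields (iii) with $\mu=M$. ∎

The use of several shifted copies of the equation in (iii) follows Bliman's treatment of linear systems [3]. Condition (iv) needs just one copy. Its proof rests on the next lemma.

Let $q=1$. A *piece* of length $L$ is a triple $e=(x,y,u)$ on $[0,L]$, with the regularity and ranges of a periodic triple but without boundary conditions. The norm of $L_2(0,L;\mathbb R^n)$ is written $|\cdot|_L$.

**LEMMA 5.1.** *Let $q=1$, and let* (2.2) *hold for $r=L+1$ with $L>0$. There is a function $\Psi$ of quadratic type on $L_2(0,L;\mathbb R^n)$ such that every piece satisfies*

$$\Psi(y)-\Psi(x)\leqslant c(e):=\int_0^L\Lambda\,dt+C_0\big(|x(0)|^2+|x(L)|^2\big).\tag{5.4}$$

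*For given $\varepsilon,M$, both $C_0$ and the constant in the quadratic type estimate are independent of $L$.*

*Proof.* Take pieces $e^1,\dots,e^J$, with indices modulo $J$, and place $e^k$ on $[kr,kr+L]$. On the unit intervals between them, interpolate $x$ linearly and put $u=0$, $y=x(\cdot-r)$. This defines a periodic triple of period $Jr$. For suitable $C_0$, the unit intervals contribute at most $C_0\sum_k(|x^k(0)|^2+|x^k(L)|^2)$ to the integral of $\Lambda$. Hence (2.2) gives

$$\sum_{k\bmod J}\big(c(e^k)+M|y^k-x^{k-1}|_L^2\big)\geqslant0 .\tag{5.5}$$

Let $\Psi(\phi)$ be the infimum of

$$\sum_{k=1}^Jc(e^k)+4M|y^1-\phi|_L^2+4M\sum_{k=2}^J|y^k-x^{k-1}|_L^2\tag{5.6}$$

over all $J\geqslant1$ and all lists of pieces with $e^J=0$. The list with $J=1$ has value $4M|\phi|_L^2$. By (5.5), the value of any list is at least

$$4M|y^1-\phi|_L^2-M|y^1|_L^2\geqslant M|y^1|_L^2-4M|\phi|_L^2 .$$

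Thus $|\Psi(\phi)|\leqslant4M|\phi|_L^2$, and the infimum may be restricted to lists with $|y^1|_L^2\leqslant8|\phi|_L^2$. For these lists, replacing $\phi$ by $\phi'$ changes (5.6) by at most $C(|\phi|_L+|\phi'|_L)|\phi-\phi'|_L$. Hence $\Psi$ is of quadratic type. Putting $e=(x,y,u)$ in front of a list gives $\Psi(y)\leqslant c(e)+\Psi(x)$. ∎

*Completion of the proof of Theorem 5.1.* Let $q=1$. If $y=x(\cdot-r)$, the periodic responses satisfy $\eta=\xi(\cdot-r)$. The terms with $W$ in (5.3) then have mean zero. As before, averaging shows that (iv) implies (ii).

Suppose (i) holds. Choose $r=L+1\in\mathscr R$ with $2C_0/L\leqslant\varepsilon/4$. For a periodic function $a$ put $a^{[t]}(s):=a(t-L+s)$, $0\leqslant s\leqslant L$. Apply (5.4) to these windows of an *arbitrary* periodic triple, and average over $t$:

$$\langle\Lambda\rangle+\frac1L\big\langle\Psi(x^{[t]})-\Psi(y^{[t]})\big\rangle\geqslant-\frac\varepsilon4\|x\|^2 .\tag{5.7}$$

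Next we replace the windows by cascade states. Take the polynomials of Lemma 4.1 and define a linear map $R:\mathbb R^{nN}\to L_2(0,L;\mathbb R^n)$ by

$$(R\xi)(s):=\sum_kp_k^{L-s}\,\xi_k .$$

Then $w:=\Psi\circ R/L$ is of quadratic type. Let $\xi^a$ denote the periodic response to $a$. Since $|p^s(\beta)|\leqslant3$, the Cauchy–Schwarz inequality and (4.3) give

$$\Big|\Big\langle\frac1L\Psi(a^{[t]})-w(\xi^a)\Big\rangle\Big|\leqslant C\|a\|\big(\|a-p[a]\|+\delta\|a\|\big),$$

with $C$ independent of $\delta$. For $a=x$ the right-hand side is at most $C\delta\|x\|_1^2$. For $a=y$, which need not be differentiable, it is at most

$$(\varepsilon/4+C\delta)\|y\|^2+\mu\|y-p[y]\|^2,$$

with $\mu$ independent of $\delta$. Put

$$k:=h+\mu|y-p[y]|^2-\mu|x-p[x]|^2 .$$

By (4.3), $\mu\|x-p[x]\|^2\leqslant4\mu\delta^2\|x\|_1^2$. For small $\delta$, (5.7) therefore yields

$$\langle k+w(\xi)-w(\eta)+M|\dot x-f|^2\rangle\geqslant\tfrac\varepsilon2(\|x\|^2+\|y\|^2+\|u\|^2).$$

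Apply Remark 4.1 and Theorem 3.1 with $z=(x,\xi,\eta)$, $P_1z=\xi$ and $P_2z=\eta$. We obtain polynomials $S$ and $W_1$. Then (5.3) holds with $W(x,\xi):=W_1(\xi)-\mu|x-p[x]|^2$. ∎

We now return to properness, that is, to the inequality $V(r)<0$.

**COROLLARY 5.1.** *Assume* (A1) *and* (A2), *and put $g_\gamma:=g+\gamma(|x|^2+|u|^2)$.*

(a) *The origin is not proper for the delays $r$ if and only if* (4.4) *is solvable for the cost $g_\gamma$, for every $\gamma>0$ and every choice of $X,\Omega$.*

(b) *The origin is proper for no $r$ if and only if* (5.2) *is solvable in the same sense. For $q=1$ one may use* (5.3) *instead. If this condition fails, the origin is proper for all $r$ with $\rho(r)$ sufficiently large.*

*Proof.* If the origin is proper for no $r\in\mathscr R$, Proposition 2.1 shows that it is stably optimal on $\mathscr R$ for each $g_\gamma$, $X$ and $\Omega$. Conversely, this property gives $\langle g_\gamma\rangle\geqslant0$ for all periodic solutions, and we may let $\gamma\to0$. Now apply Theorems 4.1 and 5.1. The last assertion follows from the implication (i) ⇒ (ii). ∎

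The case without control is a converse theorem for delay independent stability.

**COROLLARY 5.2.** *Let $f(x,y)$ be of class $C^2$ with $f(0,0)=0$, and let $q=1$. The following are equivalent.*

(a) *There are $M$ and, for every $r>0$, a constant $C_r$ such that*

$$\int_0^T|x|^2\,dt\leqslant C_r+M\int_0^T|d|^2\,dt$$

*for all $T>0$ and all solutions $x:[-r,T]\to X$ of $\dot x(t)=f(x(t),x(t-r))+d(t)$.*

(b) *Inequality* (5.3) *is solvable with $h=0$.*

*Proof.* Applied to periodic $x$ with $T\to\infty$, (a) gives (2.1) for $m=0$, $g=0$, $\lambda=0$. Hence (b) holds. Conversely, start the cascade with $\xi(-r)=0$. The functional

$$S(x(t),\xi(t),\xi(t-r))-\int_{t-r}^tW(x(s),\xi(s))\,ds$$

is bounded by $C(1+r)$. By (5.3) and Young's inequality its derivative is at most $-\varepsilon|x|^2+C|d|^2$. Integration gives (a). ∎

For several delays the natural analogue of (5.3) is

$$h+\sum_{j=1}^q\big(W_j(x,\xi)-W_j(y_j,\eta^j)\big)-\dot S\geqslant0 ,\tag{5.8}$$

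with one cascade $\eta^j$ for each $y_j$. This is no longer necessary.

**PROPOSITION 5.1.** *There is a polynomial problem with $n=m=1$ and $q=2$ whose origin is stably optimal on $(0,\infty)^2$, while* (5.8) *has no solution for any $N$.*

*Proof.* Let $f=u$, $X=[-4,4]$, $\Omega=[-1,1]$ and $\lambda=0$. The transpositions $\sigma=(1\,2)$ and $\pi=(2\,3)$ satisfy $\sigma\pi a\ne\pi\sigma a$ for $a=1,2,3$. Let $G(x,y_1,y_2)$ be the product of the squared distances from the origin and from the three points $(a,\sigma a,\pi a)$. There is $c>0$ such that on $X^6$

$$G(x_{00},x_{10},x_{01})+G(x_{10},x_{20},x_{11})+G(x_{01},x_{11},x_{02})\geqslant c\,x_{00}^2 .\tag{5.9}$$

Indeed, for $|x_{00}|\leqslant1/2$ the first term is at least $x_{00}^2/64$. For $|x_{00}|\geqslant1/2$, a zero of the sum would force $x_{00}=a\in\{1,2,3\}$ and $x_{11}=\pi\sigma a=\sigma\pi a$. This is impossible, so compactness gives (5.9).

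Inserting $x_{ij}=x(t-ir_1-jr_2)$ and averaging, we get $3\langle G\rangle\geqslant c\|x\|^2$. Hence (2.1) holds for all $r$ with $g:=u^2+G-cx^2/6$.

Now evaluate (5.8) at $(x,y_1,y_2,u)=(a,\sigma a,\pi a,0)$, with each cascade at rest. There $\dot S=0$. In the sum over $a=1,2,3$ the terms with $W_j$ cancel, leaving $-14c/6\geqslant0$, which is false. ∎

*Remark 5.1.* Let $f,g$ be polynomials with rational coefficients, let $\lambda$ be rational, and let $X,\Omega$ be rational boxes. For given $N$ and given degrees, solvability of (5.2) or (5.3) is decidable by quantifier elimination. A search through all $N$ and all degrees therefore terminates exactly when the origin is stably optimal on $(0,\infty)^q$.

## 6. THE LONG DELAY LIMIT

In this section no steady state is distinguished, and (A1) is not needed. We assume either (A2) or

(A3) $f=Ax+Bu+F(x,y)$, where $(A,B)$ is controllable and $F$ is bounded and globally Lipschitz.

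Colonius [4, Remark 3.5] observed that periodic boundary conditions require much less controllability than a prescribed final function. The same happens here: (A3) only allows us to steer the vector $x(t)$, not the history.

Let $v(K,L,N)$ be the infimum of the mean cost

$$\frac1{LN^q}\sum_{\alpha\in I}\int_0^Lg(x^\alpha,y^\alpha,u^\alpha)\,dt$$

over all solutions of the array (5.1) on $[0,L]$ with $|x^\alpha|,|y_j^\alpha|,|u^\alpha|\leqslant K$. No boundary conditions are imposed. Put

$$v_K:=\sup_{L,N}v(K,L,N),\qquad V_\infty:=\inf_Kv_K .$$

These extended real numbers are defined without reference to delays.

**LEMMA 6.1.** *Let $L,\theta>0$ and $N$ be given. If $\rho(r)$ is sufficiently large, there are $\tau>0$ and finitely many points $t_i$ such that the arcs*

$$t_i+\alpha\cdot r+(0,L+1),\qquad\alpha\in I,$$

*are pairwise disjoint in $\mathbb R/\tau\mathbb Z$ and have total length at least $(1-\theta)\tau$.*

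*Proof.* Write $\rho=\rho(r)$ and take $\tau\geqslant\rho(1+|r|)$. The lattice

$$\Gamma:=\{(k\tau-\alpha\cdot r,\ \alpha):k\in\mathbb Z,\ \alpha\in\mathbb Z^q\}\subset\mathbb R^{1+q}$$

has no nonzero vector shorter than $\rho/2$. Its open Voronoi cell $\mathscr V$ is convex, has volume $\tau$, and contains the open ball of radius $\rho/4$.

Tile $\mathbb R^{1+q}$ by the grid of boxes with corner $0$ and side lengths $L+1,N,\dots,N$. Let $\Delta$ be their diameter. By convexity, every box meeting $(1-5\Delta/\rho)\mathscr V$ lies in $\mathscr V$. The boxes in $\mathscr V$ thus have total volume at least $(1-5\Delta/\rho)^{q+1}\tau$.

The map $(s,\alpha)\mapsto s+\alpha\cdot r \bmod\tau$ is injective on $\mathscr V\cap(\mathbb R\times\mathbb Z^q)$, since its kernel is $\Gamma$. Each box in $\mathscr V$ therefore supplies a family of $N^q$ arcs whose total length equals its volume, and all these arcs are disjoint. ∎

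**THEOREM 6.1.** *Assume* (A2) *or* (A3). *Then*

$$\lim_{\rho(r)\to\infty}V(r)=\inf_rV(r)=V_\infty .$$

*If* (A3) *holds and $q=1$, then for every $K$ there is $C_K$ such that*

$$V_\infty\leqslant V(r)\leqslant v_K+C_K/r\qquad(r\geqslant2).$$

*Proof.* Let $(x,u)$ be a periodic solution bounded by $K$, for any $r$. The translates $(x,T_rx,u)(t+\alpha\cdot r+\cdot)$ solve the array on $[0,L]$. Averaging their cost over $t$ gives $\langle g\rangle\geqslant v(K,L,N)$ for all $L,N$. Hence $V(r)\geqslant V_\infty$.

For the upper bound fix $K$ with $v_K<\infty$. Given $L\geqslant1$ and $N$, choose an array solution $(\bar x^\alpha,\bar y^\alpha,\bar u^\alpha)$, bounded by $K$, with mean cost at most $v_K+1/L$. Take the arcs of Lemma 6.1. Divide each into a *transfer arc* of length $1$, followed by a *working arc* with local time $s\in[0,L]$. If $\alpha_j\geqslant2$, translation by $-r_j$ maps a working arc with index $\alpha$ onto one with index $\alpha-e_j$ and preserves local time. Below, $C_K$ is independent of $L,N,\theta$ and $r$.

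*Case* (A2). Put $(x,u)=(\bar x^\alpha,\bar u^\alpha)$ on the working arcs. Between them interpolate $x$ linearly and put $u=0$. The defect is bounded by $C_K$ and vanishes on the working arcs with all $\alpha_j\geqslant2$. With $\vartheta:=1/L+1/N+\theta$ we get

$$\|d\|^2\leqslant C_K\vartheta,\qquad\langle g\rangle\leqslant v_K+C_K\vartheta .$$

By Lemma 2.2 and the bound on the second derivatives of $g$, it follows that $V(r)\leqslant v_K+C_K(\vartheta+\sqrt\vartheta)$.

*Case* (A3). After a linear feedback we may assume that $A$ is stable. This changes the bounds only by a constant factor. Given a continuous $\tau$-periodic function $\hat x$, solve

$$\dot x=Ax+Bu+F(\hat x,T_r\hat x)$$

as follows. Start each working arc at $\bar x^\alpha(0)$ and use the control $\bar u^\alpha$ on it. Use $u=0$ until the next transfer arc. There use the control of least energy which steers $x$ to the initial value of the next working arc.

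The resulting $x$ is $\tau$-periodic and depends continuously on $\hat x$ in the uniform norm. Since $A$ is stable and $F$ is bounded, $|x|,|\dot x|,|u|\leqslant C_K$. As in [9], Schauder's theorem gives a fixed point $x=\hat x$. It is a periodic solution of (1.1).

Let $E_k(s)$ be the largest value of $|x-\bar x^\alpha|$ at local time $s$, over the working arcs with $\min_j\alpha_j\geqslant k$. On each working arc the initial values and controls agree with those of the array. Therefore

$$E_1\leqslant C_K,\qquad E_{k+1}(s)\leqslant C\int_0^sE_k(s')\,ds',\qquad\text{and so}\qquad E_{k+1}\leqslant C_K\frac{(CL)^k}{k!}.$$

The proportion of indices with $\min_j\alpha_j\leqslant k+1$ is at most $q(k+1)/N$. Take $k=\lfloor\sqrt N\rfloor$ and use the uniform continuity of $g$ on bounded sets. This gives

$$V(r)\leqslant v_K+C_K(1/L+\theta)+o(1),\tag{6.1}$$

where $o(1)\to0$ as $N\to\infty$ with $K,L$ fixed, uniformly in the admissible $r$.

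In both cases choose $L$ large, then $N$ large and $\theta$ small. This shows $\limsup_{\rho(r)\to\infty}V(r)\leqslant v_K$ for every $K$, and the first assertion follows.

For $q=1$ take $L=r-1$ and $\tau=Nr$. The arcs $\alpha r+(0,r)$ then fill the circle for every $N$, so $\theta=0$. Letting $N\to\infty$ in (6.1) proves the second assertion. ∎

*Remark 6.1.* A $\tau$-periodic solution for the delay $r$ reappears for the delays $r+k\tau$ (see [17]). Theorem 6.1 shows more: its cost can be matched, up to a vanishing error, at *every* long nonresonant delay.

*Remark 6.2.* The order $1/r$ cannot be improved. Let $f=u$ and $g=u^2+(x^2-1)^2+(x+y)^2$. Constant arrays alternating between $1$ and $-1$ show that $v_1=V_\infty=0$. Consider a periodic solution for $r\geqslant1$. If $x(t)x(t-r)>0$, then $g\geqslant3/4$ at time $t$. Otherwise $x$ has a zero in $[t-r,t]$, and the integral of $\dot x^2+(x^2-1)^2$ over this interval exceeds a positive absolute constant. Hence $g(t)+\int_{t-r}^tg\,ds\geqslant c>0$ for almost all $t$. Averaging gives $V(r)\geqslant c/(1+r)$.
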